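# Diversity Beats Margins: Boosting from $\gamma^{-4/3}$ Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many examples are needed to learn from a pool of base classifiers in which an unknown constant fraction have edge $\gamma$ and make independent errors, while the rest are arbitrary. With $k$ good classifiers, error $\epsilon$ requires about $(\gamma^{-4/3}+1/(k\gamma^4))/\epsilon$ examples, and a polynomial-time algorithm achieves this. If the good classifiers are only known to vote with margin $\gamma$, then $\Omega(\gamma^{-2}/\epsilon)$ examples are necessary. Diversity is therefore worth polynomially more than the margin that it produces.

## 1 Introduction

Boosting [19, 9, 10] builds an accurate classifier out of base classifiers that do only slightly better than guessing. A base classifier has *edge* $\gamma$ if it is correct with probability $(1+\gamma)/2$. A basic question is how the amount of training data must grow as the edge shrinks.

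The standard answer comes from margins [20]. If some vote over the base classifiers has margin $\gamma$, then about $\gamma^{-2}/\epsilon$ examples, times the VC dimension of the base class, suffice for error $\epsilon$. Larsen and Ritzert [18] proved that this is optimal in the worst case, and sharp bounds are now known for AdaBoost as well [15]. The factor $\gamma^{-2}$ looks unavoidable, since it takes that many examples to tell a single classifier with edge $\gamma$ from a coin.

Dasgupta and Long [6] proposed *diversity* as another explanation of why boosting generalizes. In their model, a pool of $n$ base classifiers contains $k$ good ones, which have edge at least $\gamma$ and make mutually independent errors. The others may depend on the good ones, on the label and on one another in any way. They proved generalization bounds in this model, but pointed out that their proofs use independence only to obtain a vote with a large margin. This left open whether diversity gives the learner anything that the margin does not.

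In this paper, we show that it does, and we find out how much. Suppose that $8k\le n=O(k)$ and $e^{-c\gamma^2k}\le\epsilon\le1/4$. (A floor of this form is needed even if the good classifiers are known.) We prove that the optimal number of examples is

$$\tilde\Theta\left(\frac1\epsilon\left(\frac1{\gamma^{4/3}}+\frac1{k\gamma^4}\right)\right),\tag{1}$$

where the tilde hides factors polylogarithmic in $k$ and $1/\epsilon$. At $k\approx\gamma^{-2}$ this equals the margin bound. It improves as $k$ grows, until at $k\approx\gamma^{-8/3}$ it levels off at $\gamma^{-4/3}/\epsilon$. In contrast, if independence is replaced by the promise that the good classifiers vote with margin $\gamma$ on *every* example, then any algorithm needs $\Omega(\gamma^{-2}/\epsilon)$ examples, however large $k$ is.

The good classifiers need not make up a constant fraction of the pool. For any fixed $a$, if $n/k\le\gamma^{-a}$, then the exponent in our upper bound is arbitrarily close to $4/3$ once $k$ is a large enough power of $1/\gamma$. Nor do they have to be independent. Our general bound is in terms of their typical pairwise correlation $\rho$, and for $n=O(k)$ it reads $\tilde O((\gamma^{-4/3}+\rho^2\gamma^{-4})/\epsilon)$. It covers limited positive association, for which [6] asked. We also find the optimal trade-off between labeled and unlabeled data at constant error, and show that sample-optimal learners must use polynomially more base classifiers than an accurate vote requires.

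Apart from [6], the closest work is that of Helmbold and Long [14]. They showed that $\Theta(\gamma^{-2})$ examples can suffice for very accurate learning when *all* variables, relevant or not, are conditionally independent (see also [8]). A term like $1/(k\gamma^4)$ is to be expected in such models. The exponent $4/3$ arises from the arbitrary classifiers, which can be used to cancel the signal of the good ones. Dependence on $\gamma$ better than $\gamma^{-2}$ is known for geometrically simple base classes [1, 5], whereas we place no restriction on the class. Breiman [2] used strength and correlation to bound the error of a given vote. A reliable minority among adversaries has also been studied in crowdsourcing [21].

Our algorithm never finds out which classifiers are good. It first uses $u$ unlabeled instances to prune the pool until the typical correlation is about $1/u$, which is far below the accuracy $1/\sqrt u$ to which any one correlation can be estimated. Most of a diverse set survives this pruning. In a pool with typical correlation $\tau$, gradient descent then learns from about $\tau^2/\gamma^4$ labeled examples. Its gradient estimates may be mostly noise, but the noise cancels in the vote. Balancing the two costs gives $u^3=\gamma^{-4}$. The lower bound shows that no method can improve on this balance.

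Several tools are borrowed. The pruning step is a form of the filtering used in robust statistics [7], where sample splitting has also been used against oblivious adversaries [3]. Unbiased product estimators for very small samples appear in [17]. The descent step combines the logistic loss [11] with $p$-norm updates [13], and the Frobenius norm of the covariance plays a related role for sub-Gaussian mixtures in [4]. The lower bound uses polynomial moment matching, as in [22].

## 2 Preliminaries

### 2.1 The main model

The learner knows a list $H=(h_1,\dots,h_n)$ of functions from a countable domain $\mathcal X$ to $\{-1,1\}$. It receives independent examples from an unknown distribution $\mathbb P$ on $\mathcal X\times\{-1,1\}$, and may output any classifier $h$. The error of $h$ is $\mathbb P(h(x)\ne y)$.

For an example $(x,y)$, write $z_i=yh_i(x)$. For a distribution $\mathbb Q$ on examples, define the *edges* and *correlations*

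$$\theta_i(\mathbb Q)=\mathbf E_{\mathbb Q}z_i,\qquad \Sigma_{ij}(\mathbb Q)=\mathbf E_{\mathbb Q}z_iz_j=\mathbf E_{\mathbb Q}h_i(x)h_j(x).$$

The correlations do not involve the label.

We call $\mathbb P$ *$(k,\gamma)$-independent* if there is a set $S$ of $k$ indices such that the $z_i$, $i\in S$, are mutually independent and have $\theta_i(\mathbb P)\ge\gamma$. This is the model of [6], with $\gamma=2\gamma_*$. The letters $c$ and $C$ denote positive absolute constants, which may differ between statements.

### 2.2 Diverse sets

Fix an even integer $q\ge2$. The case $q=2$ is enough for (1). We write $\mathbb Q\le\Lambda\mathbb P$ if this inequality holds at every example.

A set $S$ of $k$ indices is *$(\gamma,\rho,\Lambda)$-diverse* for $\mathbb P$ if, for every distribution $\mathbb Q\le\Lambda\mathbb P$,

- $\theta_i(\mathbb Q)\ge\gamma$ for at least half of the $i\in S$, and
- $k^{-2}\sum_{i,j\in S}\Sigma_{ij}(\mathbb Q)^q\le\rho^q$.

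For $A\subseteq\{1,\dots,n\}$, a vector $v$ and a matrix $M$, put

$$\|v\|_A=\Big(\frac1n\sum_{i\in A}v_i^q\Big)^{1/q},\qquad \|M\|_A=\Big(\frac1{n^2}\sum_{i,j\in A}M_{ij}^q\Big)^{1/q}.$$

These satisfy the triangle inequality, and $\|vv^\top\|_A=\|v\|_A^2$.

### 2.3 The algorithm

The parameters are $q$, a positive integer $N$, and $\epsilon,\delta\in(0,1/2]$. Let $R=\lceil8\ln(2/\epsilon)\rceil$ and $\delta'=\delta/(2R)$. There are three subroutines.

**Prune$(\tau)$**, where $\tau\in\{1,\frac12,\frac14,\dots\}$.

- Start with $A=\{1,\dots,n\}$.
- For $\ell=q\log_2(1/\tau),\dots,2,1$:
  - let $B=2^\ell\tau^q$, $\zeta_\ell=2^{-\ell/(4q)}/(2400q)$ and $b=\lceil3q/(\zeta_\ell^2B^{1/q})\rceil$;
  - compute empirical correlation matrices $\hat\Sigma^{(1)},\dots,\hat\Sigma^{(q)}$ from $q$ fresh batches of $b$ unlabeled instances;
  - compute $\hat s_i=\frac1n\sum_{j\in A}\hat\Sigma^{(1)}_{ij}\cdots\hat\Sigma^{(q)}_{ij}$ for all $i\in A$, and then delete every $i$ with $\hat s_i>B/4$.
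- Return $A$.

**Descend$(A,\tau,T)$.**

- Let $f_0=0$, $\beta=20\sqrt{\tau/T}$ and $b=q^2T$.
- For $t=0,\dots,T-1$:
  - let $w(x,y)=1/(1+e^{yf_t(x)})$, and call the average of the vector $(wz_i)_{i\in A}$ over $b$ fresh examples a *measurement*;
  - let $d$ be the coordinatewise product of $q-1$ measurements;
  - obtain each of $G_1,\dots,G_q$ by multiplying $q$ further measurements coordinatewise, summing over $A$, and dividing by $n$;
  - let $G=\max\{\beta^q,G_1,\dots,G_q\}$ and $\eta=G^{2/q-1}/(6\tau)$;
  - set $f_{t+1}=f_t+\frac\eta n\sum_{i\in A}d_ih_i$.
- Return the candidates $\operatorname{sign}(f_0),\dots,\operatorname{sign}(f_{T-1})$.

**Weak.**

- Repeat the following $\lceil\ln(2/\delta')\rceil$ times on fresh data. For each $\tau\in\{1,\frac12,\frac14,\dots\}$ with $\tau\ge1/N$, run Descend$(\text{Prune}(\tau),\tau,\lceil\sqrt N\rceil)$. Within one repetition, the calls to Descend share one sample, separate from those used by Prune.
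- Of the $K$ candidates obtained, return one with the fewest errors on $\lceil128\ln(4K/\delta')\rceil$ fresh examples.

Let $m_0$ be the number of examples used by Weak. The main algorithm is Freund's Boost-by-Majority [9], applied to Weak by filtering.

- For $t=0,\dots,R-1$:
  - if exactly $j$ of $\hat h_0,\dots,\hat h_{t-1}$ are correct on $(x,y)$, let $W_t(x,y)$ be the probability that a $\mathrm{Binomial}(R-t-1,3/4)$ variable equals $\lfloor R/2\rfloor-j$;
  - draw $\lceil4Rm_0/\epsilon\rceil$ fresh examples, and accept each with probability $W_t(x,y)$;
  - obtain $\hat h_t$ by running Weak on the first $m_0$ accepted examples, or set $\hat h_t=h_1$ if there are too few.
- Output the majority vote of $\hat h_0,\dots,\hat h_{R-1}$.

We will see that the algorithm uses

$$O\left(\frac{q^5N}{\epsilon}\,\log^2\frac1\epsilon\,\log\frac{\log(2/\epsilon)}\delta\right)\tag{2}$$

examples. Its running time is polynomial in $n$ and this number. It is not told $k$ or $\gamma$, and $N$ may simply be taken as large as the sample allows.

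### 2.4 Main results

**Theorem 1.** *Suppose that $\mathbb P$ is $(k,\gamma)$-independent, that $\ln(1/\epsilon)\le c\gamma^2k$, and that*

$$N\ge C\left(\frac nk\right)^{4/q}\left(\frac1{\gamma^{4/3}}+\frac1{\gamma^4}\left(\frac{\ln(1/\epsilon)}k\right)^{2/q}\right).$$

*Then, using the number of examples in (2), the algorithm outputs a classifier with error at most $\epsilon$, with probability at least $1-\delta$.*

Taking $q=2$ gives the upper bound in (1). If $n/k\le\gamma^{-a}$ and $k\ge\gamma^{-4q/3}$, the exponent of $1/\gamma$ is at most $4/3+4a/q$. We deduce Theorem 1 from a statement that makes no independence assumption.

**Theorem 2.** *The same conclusion holds if some set of $k$ indices is $(\gamma,\rho,32R/\epsilon)$-diverse for $\mathbb P$ and*

$$N\ge C\left(\Gamma^{-4/3}+\rho^2\Gamma^{-4}\right),\qquad\text{where }\Gamma=\gamma(k/n)^{1/q}.$$

The lower bound applies to all algorithms, and allows for unlabeled data.

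**Theorem 3.** *Let $k\ge25$, $n\ge8k$, $\gamma\le1/2$ and $\epsilon\le1/4$. There is a list of $n$ base classifiers with the following property. Suppose that an algorithm, given $m$ labeled examples and $u-m$ unlabeled instances, has error at most $\epsilon$ with probability at least $4/5$ under every $(k,\gamma)$-independent distribution. Then*

$$(\epsilon m+1)(\epsilon u+1)^2\ge\frac c{\gamma^4\ln^6k}.\tag{3}$$

*If $u=m$, then*

$$m\ge\frac c\epsilon\left(\frac1{\gamma^{4/3}\ln^2k}+\frac1{\gamma^2}\ln\Big(1+\frac n{k^2\gamma^2}\Big)\right).\tag{4}$$

In the range of (1) we have $k=\Omega(\gamma^{-2})$, so the second term in (4) is $\Omega(1/(k\gamma^4))$. This gives the lower bound in (1). The same term shows that the good classifiers must be fairly numerous for the exponent to drop: if $k\le\sqrt n/\gamma$, then $\Omega(\gamma^{-2}/\epsilon)$ examples are needed.

## 3 Some Lemmas

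In Lemmas 1–4, examples are drawn from a fixed distribution $\mathbb Q$, and $\Sigma=\Sigma(\mathbb Q)$.

**Lemma 1.** *Let $A\subseteq\{1,\dots,n\}$.*

*(a) If $|S|=k$ and $k^{-2}\sum_{i,j\in S}\Sigma_{ij}^q\le\rho^q$, then $\frac1{kn}\sum_{i\in S,\,j\in A}\Sigma_{ij}^q\le(\rho\|\Sigma\|_A)^{q/2}$.*

*(b) If $w$ is a $[0,1]$-valued function of the example, then $\|\mathbf E[w^2zz^\top]\|_A\le\|\Sigma\|_A$.*

*Proof.* Draw $q$ independent examples, and let $Y_i$ be the product of their values of $z_i$. Then $\Sigma_{ij}^q=\mathbf EY_iY_j$. Part (a) is the Cauchy–Schwarz inequality for $\frac1k\sum_{i\in S}Y_i$ and $Y=\frac1n\sum_{j\in A}Y_j$.

For (b), let $V$ be the product of the $q$ values of $w^2$. Then $\|\mathbf E[w^2zz^\top]\|_A^q=\mathbf E[VY^2]\le\mathbf EY^2=\|\Sigma\|_A^q$. □

The next lemma shows that correlations can be brought down to $\tau$ at a cost of order $1/\tau$.

**Lemma 2.** *Prune$(\tau)$ uses $O(q^5/\tau)$ instances. If $S$ is as in Lemma 1(a) and $\tau\ge\min\{1,2000\rho\}$, then with probability at least $9/10$ its output satisfies $\|\Sigma\|_A\le\tau$ and $|A\cap S|\ge3k/4$.*

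*Proof.* Stage $\ell$ uses $qb=O(q^42^{-\ell/(2q)}/\tau)$ instances, and summing over $\ell$ proves the first claim. The second is trivial for $\tau=1$, so assume $\tau\ge2000\rho$. Note that

$$\sum_{\ell\ge1}\zeta_\ell\le\frac1{2400q}\cdot\frac{4q}{\ln2}\le\frac1{400}.$$

Call a stage *sound* if $\|\Sigma\|_A^q\le B$ when it begins. The first stage has $B=1$, so it is sound. Condition on the history before a sound stage, and let $s_i=\frac1n\sum_{j\in A}\Sigma_{ij}^q\ge0$. For $i\in A$ we have $\mathbf E\hat s_i=s_i$.

Since $z_i^2=1$, each batch satisfies

$$\mathbf E\,\hat\Sigma_{ij}\hat\Sigma_{ij'}=\Big(1-\frac1b\Big)\Sigma_{ij}\Sigma_{ij'}+\frac1b\Sigma_{jj'}.$$

View the right side as a matrix indexed by $(j,j')$. The batches are independent, so $\mathbf E\hat s_i^2$ is the $q$th power of the norm $\|\cdot\|_A$ of this matrix. By the triangle inequality,

$$\mathbf E\hat s_i^2\le\big(s_i^{2/q}+B^{1/q}/b\big)^q=B^2(a+\lambda)^q,$$

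where $a=(s_i/B)^{2/q}$ and $\lambda=1/(bB^{1/q})\le\zeta_\ell^2/(3q)$. Since $s_i^2=B^2a^q$,

$$\operatorname{Var}\hat s_i\le B^2q\lambda(a+\lambda)^{q-1}\le B^2q\lambda(1+\lambda)^q\max\{1,a\}^q\le\zeta_\ell^2\max\{B,s_i\}^2.$$

Hence

$$\mathbf E|\hat s_i-s_i|\le\zeta_\ell(B+s_i).\tag{5}$$

Let $A'$ be the set that survives the stage. Then

$$\|\Sigma\|_{A'}^q\le\frac1n\sum_{i\in A'}s_i\le\frac B4+\frac1n\sum_{i\in A}|\hat s_i-s_i|.$$

By (5) and soundness, the last term has expectation at most $2\zeta_\ell B$. So $\|\Sigma\|_{A'}^q\le B/2$, except with probability $8\zeta_\ell$. Summing over $\ell$, with probability at least $0.98$ all stages are sound and the output has $\|\Sigma\|_A\le\tau$.

By (5) again, a sound stage deletes $i$ with probability at most $4\mathbf E|\hat s_i|/B\le8s_i/B+4\zeta_\ell$. By Lemma 1(a), the average of $s_i$ over $S$ is at most $\sqrt{\rho^qB}$. The expected fraction of $S$ deleted in sound stages is therefore at most

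$$\sum_{\ell\ge1}\left(8\cdot2^{-\ell/2}(\rho/\tau)^{q/2}+4\zeta_\ell\right)\le\frac{20\rho}\tau+\frac1{100}\le0.02.$$

By Markov's inequality, this fraction exceeds $1/4$ with probability at most $0.08$. □

In analyzing Descend, we measure the noise in an update by its effect on the vote. After pruning, this effect is small even when the individual coordinates of the update are very noisy.

**Lemma 3.** *Descend$(A,\tau,T)$ uses at most $2q^4T^2$ examples. Suppose that $\|\Sigma\|_A\le\tau$, that $\|\theta(\mathbb Q')\|_A\ge\Gamma/2$ for every distribution $\mathbb Q'\le16\mathbb Q$, and that $T\ge2^{19}\tau/\Gamma^2$. Then, with probability at least $9/10$, some candidate has error at most $1/8$.*

*Proof.* Each step takes $q^2+q-1$ measurements of $q^2T$ examples, which proves the first claim.

Let $\Phi_t=\mathbf E_{\mathbb Q}\ln(1+e^{-yf_t(x)})$. Condition on the history before a step at which $\mathbb Q(yf_t(x)\le0)>1/8$. We will show that

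$$\Phi_t-\mathbf E\Phi_{t+1}\ge11/T.\tag{6}$$

Put $\mu=\mathbf E_{\mathbb Q}[wz]$ and $g=\|\mu\|_A$. We have $w\ge1/2$ wherever $yf_t(x)\le0$, so $\mathbf E_{\mathbb Q}w\ge1/16$. The distribution $\mathbb Q'$ proportional to $w\mathbb Q$ thus satisfies $\mathbb Q'\le16\mathbb Q$, and $\mu=(\mathbf E_{\mathbb Q}w)\,\theta(\mathbb Q')$. It follows that $g\ge\Gamma/32\ge\beta$. Define

$$r=\frac g\beta\ge1,\qquad\lambda=\frac\tau{bg^2}=\frac1{400q^2r^2}.$$

A measurement has mean $\mu$ and second moment matrix

$$M=\Big(1-\frac1b\Big)\mu\mu^\top+\frac1b\mathbf E_{\mathbb Q}[w^2zz^\top].$$

By Lemma 1(b), $\|M\|_A\le g^2+\tau/b=g^2(1+\lambda)$.

We first consider the direction of the update. Let $\Delta=\frac1n\sum_{i\in A}d_iz_i$, where $z$ comes from an independent example. Averaging over both $d$ and this example gives $\mathbf E[w\Delta]=g^q$. By Hölder's inequality,

$$\mathbf E\Delta^2=\frac1{n^2}\sum_{i,j\in A}\Sigma_{ij}M_{ij}^{q-1}\le\|\Sigma\|_A\|M\|_A^{q-1}\le\frac85\,\tau g^{2q-2}.$$

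Next we consider the step size. Each $G_j$ has mean $g^q$ and second moment $\|M\|_A^q\le g^{2q}(1+2q\lambda)$. By Chebyshev's inequality,

$$\Pr\big(|G_j-g^q|>g^q/2\big)\le8q\lambda=\frac1{50qr^2}.$$

A union bound gives $G\le3g^q/2$ with probability at least $1/2$. Independence of the $G_j$ gives $G\ge g^q/2$ with probability at least $1-r^{-2q}$.

Let $\eta_*=g^{2-q}/(6\tau)$. On the first of these events $\eta\ge2\eta_*/3$, and on the second $\eta\le2\eta_*$. Since $G\ge\beta^q$, we always have $\eta\le r^{q-2}\eta_*$. Thus

$$\mathbf E\eta\ge\eta_*/3,\qquad\mathbf E\eta^2\le5\eta_*^2.$$

The function $s\mapsto\ln(1+e^{-s})$ has derivative $-1/(1+e^s)$ and second derivative at most $1/4$. Also, $\eta$ is independent of $d$. Therefore

$$\Phi_t-\mathbf E\Phi_{t+1}\ge\mathbf E\eta\cdot\mathbf E[w\Delta]-\frac18\,\mathbf E\eta^2\cdot\mathbf E\Delta^2\ge\frac{g^2}{18\tau}-\frac{g^2}{36\tau}\ge\frac{\beta^2}{36\tau}=\frac{400}{36T},$$

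which proves (6).

Let $t_*$ be the first $t<T$ with $\mathbb Q(yf_t(x)\le0)\le1/8$, or $T$ if there is none. Since $\Phi_0=\ln2$ and $\Phi_t\ge0$, summing (6) over $t<t_*$ gives $(11/T)\,\mathbf Et_*\le\ln2$. So $\Pr(t_*=T)\le(\ln2)/11<1/10$. □

**Lemma 4.** *Suppose that a set $S$ of size $k$ is $(\gamma,\rho,16)$-diverse for $\mathbb Q$, and let $\Gamma=\gamma(k/n)^{1/q}$. If $\tau\ge\min\{1,2000\rho\}$ and $T\ge2^{19}\tau/\Gamma^2$, then with probability at least $4/5$, Descend$(\mathrm{Prune}(\tau),\tau,T)$ returns a candidate with error at most $1/8$.*

*Proof.* Suppose that the conclusion of Lemma 2 holds. For each $\mathbb Q'\le16\mathbb Q$, at least $k/4$ indices in $A$ have $\theta_i(\mathbb Q')\ge\gamma$. Hence $\|\theta(\mathbb Q')\|_A\ge4^{-1/q}\Gamma\ge\Gamma/2$, and Lemma 3 applies. □

We now show that independent sets are diverse. Write $\xi_i=z_i-\theta_i(\mathbb P)$. We need only the condition

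$$\mathbf E_{\mathbb P}\exp\Big(\sum_{i\in S}v_i\xi_i\Big)\le\exp\big(\sigma^2\|v\|_2^2/2\big)\qquad\text{for all }v\in\mathbb R^S.\tag{7}$$

By Hoeffding's lemma, independence implies (7) with $\sigma=1$.

**Lemma 5.** *Suppose that $|S|=k$, that (7) holds, and that $\gamma\le\theta_i(\mathbb P)\le2\gamma$ for all $i\in S$. Let $\Lambda\ge1$ and $\kappa=2\sigma^2\ln(2\Lambda)$. If $\kappa\le\gamma^2k/8$, then $S$ is $(\gamma/2,\rho,\Lambda)$-diverse for $\mathbb P$, with $\rho=4\gamma^2+4(\kappa/k)^{1/q}$.*

*Proof.* Let $\mathbb Q\le\Lambda\mathbb P$, let $v\in\mathbb R^S$ be a unit vector, and let $s>0$. By Jensen's inequality and (7),

$$\exp\big(s\,\mathbf E_{\mathbb Q}|\langle v,\xi\rangle|\big)\le2\Lambda e^{s^2\sigma^2/2}.$$

Optimizing over $s$ gives $\mathbf E_{\mathbb Q}|\langle v,\xi\rangle|\le\sqrt\kappa$. Since $v$ is arbitrary, every function $\psi$ of the example with $|\psi|\le1$ satisfies

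$$\sum_{j\in S}(\mathbf E_{\mathbb Q}\psi\xi_j)^2\le\kappa.\tag{8}$$

With $\psi=1$, this shows that at most $4\kappa/\gamma^2\le k/2$ indices of $S$ have $\theta_j(\mathbb Q)<\gamma/2$.

Since $|\xi_j|\le2$, (8) also gives $\big(\frac1k\sum_{j\in S}(\mathbf E_{\mathbb Q}\psi\xi_j)^q\big)^{1/q}\le2(\kappa/k)^{1/q}$. Apply this, with $\psi=1$ and $\psi=z_i$, to the last two terms of

$$\Sigma_{ij}(\mathbb Q)=\theta_i(\mathbb P)\theta_j(\mathbb P)+\theta_j(\mathbb P)\,\mathbf E_{\mathbb Q}\xi_i+\mathbf E_{\mathbb Q}z_i\xi_j.$$

The triangle inequality yields the stated $\rho$. □

Finally, we quote the analysis of Boost-by-Majority, with advantage parameter $1/4$.

**Lemma 6** ([9]; Lemmas 1 and 3 of [6]). *Let $Z_t=\mathbf E_{\mathbb P}W_t$ and $\mathbb P_t=W_t\mathbb P/Z_t$. Given the earlier rounds, the examples accepted in round $t$ are independent draws from $\mathbb P_t$. The final vote has error at most*

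$$e^{-R/8}+\sum_{t:\,Z_t>0}Z_t\big(\mathbb P_t(\hat h_t(x)\ne y)-1/4\big).$$

## 4 Proof of Theorems 1 and 2

By Lemmas 2 and 3, one repetition inside Weak uses $O(q^5N)$ examples, because the values of $1/\tau$ sum to at most $2N$. Hence $m_0=O(q^5N\log(1/\delta'))$. The main algorithm uses $O(R^2m_0/\epsilon)$ examples, which is (2).

*Proof of Theorem 2.* Condition on the history before a round with $Z_t\ge\epsilon/(2R)$. The expected number of accepted examples is at least $2m_0$. By the Chernoff bound, fewer than $m_0$ are accepted with probability at most $e^{-m_0/4}\le\delta'$.

Since $W_t\le1$, we have $\mathbb P_t\le(2R/\epsilon)\mathbb P$. The given set is therefore $(\gamma,\rho,16)$-diverse for $\mathbb P_t$. Let $\tau$ be the smallest value tried by Weak that is at least $\min\{1,2000\rho\}$. Then $\tau\le2\max\{2000\rho,1/N\}$, so the assumption on $N$ implies $\sqrt N\ge2^{19}\tau/\Gamma^2$.

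By Lemma 4, except with probability $\delta'/2$, some repetition produces a candidate with error at most $1/8$ under $\mathbb P_t$. By Hoeffding's inequality, except with probability $\delta'/2$, all $K$ empirical errors are accurate to within $1/16$. In that case $\hat h_t$ has error at most $1/4$ under $\mathbb P_t$.

With probability at least $1-2R\delta'=1-\delta$, this happens in every round with $Z_t\ge\epsilon/(2R)$. Those rounds contribute nothing positive to the sum in Lemma 6, and the others contribute at most $\epsilon/2$ in total. Finally, $e^{-R/8}\le\epsilon/2$. □

*Proof of Theorem 1.* We first pass to a subset with comparable edges. Since $\sum_{j\ge0}2^{-j/2}<4$, there is a $j\ge0$ such that $k'\ge2^{-j/2}k/4$ members of $S$ have edges in $[\gamma',2\gamma')$, where $\gamma'=2^j\gamma\le1$.

Take $\Lambda=32R/\epsilon$ and $\sigma=1$, so that $\kappa=O(\ln(1/\epsilon))$. For small enough $c$, we have $\kappa\le\gamma^2k/32\le\gamma'^2k'/8$. By Lemma 5, Theorem 2 applies to this subset, with

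$$\Gamma=\frac{\gamma'}2\Big(\frac{k'}n\Big)^{1/q}\ge\frac{2^{3j/4}\gamma}4\Big(\frac kn\Big)^{1/q},\qquad\rho\le4^{j+1}\gamma^2+8\cdot2^{j/4}\Big(\frac\kappa k\Big)^{1/q}.$$

Thus

$$\Gamma^{-4/3}+\rho^2\Gamma^{-4}=O\left((n/k)^{4/q}\big(\gamma^{-4/3}+2^j+(\kappa/k)^{2/q}\gamma^{-4}\big)\right).$$

Since $2^j\le1/\gamma$, the assumption on $N$ suffices. □

This proof used independence only through (7). Theorem 1 therefore holds under (7) for any $\sigma\ge1$, with $\ln(1/\epsilon)$ replaced by $\sigma^2\ln(1/\epsilon)$ in its hypotheses. For example, suppose that the good classifiers have a dependency graph of maximum degree $d$. Coloring the graph and applying Hölder's inequality to the color classes, as in [16], gives (7) with $\sigma^2=d+1$.

## 5 Proof of Theorem 3

Let $\mathcal X=\{0,1,2,\dots\}\times\{-1,1\}^n$ and $h_i(t,s)=s_i$. We call $t$ the *type* of the instance. An example is determined by its type, its label and its vector $z$.

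In each of our constructions, the type is nonzero with probability $p=4\epsilon$. A *test example* is a fresh example conditioned to have nonzero type.

**Lemma 7.** *Draw such a distribution $\mathbb P$ at random. Suppose that it lies in a class $\mathcal P$ with probability at least $0.99$, and that an algorithm trained on $\mathbb P$ misclassifies a test example with probability at least $0.45$. Then, for some $\mathbb P\in\mathcal P$, the algorithm's error exceeds $\epsilon$ with probability more than $1/5$.*

*Proof.* The conditional error on nonzero types lies in $[0,1]$ and has mean at least $0.45$. It therefore exceeds $1/4$ with probability at least $4/15$, and then the overall error exceeds $\epsilon$. Since $4/15-0.01>1/5$, the claim follows by averaging. □

Throughout this section, an example of type $0$ has label $1$, and all of its $z_i$ are independent with mean $\gamma$. Such examples tell the learner nothing.

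### 5.1 Proof of (3)

Put

$$D=\lfloor20pm\rfloor+1,\qquad U=pu+1,\qquad L=\lceil\log_2(1600k)\rceil,$$

$$\omega=\frac{\sqrt D}{25U},\qquad v_{\min}=\frac\omega{16L^2}.$$

We have $D\le20U$, so $\omega<1$. Suppose that (3) fails. For small enough $c$, this gives $12800\gamma^2L^3U\sqrt D\le1$, and hence

$$\frac{\gamma^2D}{v_{\min}}\le\frac1{32L},\qquad100U\gamma^2\le1.\tag{9}$$

Each type $t\in\{1,\dots,D\}$ has probability $p/D$ and a fixed label $y_t$. These labels are chosen independently and uniformly. Each classifier has a *profile* $a_i\in[-1,1]^D$, chosen independently of the labels. Given the type $t$, the $z_i$ are independent with means $a_i(t)$.

Call a profile *good* if all of its entries equal $\gamma$. The $z_i$ with good profiles have the same product law under every type. So $k$ good profiles make $\mathbb P$ a $(k,\gamma)$-independent distribution. We will choose the other profiles so that they cancel the evidence left by the good ones.

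**The distribution of profiles.** For $v\in[\gamma^2,1]$, let $\pi_v$ be the law of a profile whose entries are independent, take the values $\pm\sqrt v$, and have mean $\gamma$. Let $\pi_v^0$ be the uniform distribution on $\{\pm\sqrt v\}^D$. Observe that $\pi_{\gamma^2}$ is the point mass at the good profile.

Let $v_0,\dots,v_L$ be the extreme points of the Chebyshev polynomial $T_L$, mapped affinely from $[-1,1]$ to $[v_{\min},\omega/2]$. Let $\lambda_0,\dots,\lambda_L$ be the values at $\gamma^2$ of the corresponding Lagrange basis polynomials. Then

$$F(\gamma^2)=\sum_l\lambda_lF(v_l)\quad\text{for every polynomial $F$ of degree at most }L.\tag{10}$$

In particular, $\sum_l\lambda_l=1$. By (9), $\gamma^2<v_{\min}$, so the signs of the $\lambda_l$ alternate. It follows that $\sum_l|\lambda_l|=|T_L(x)|$, where $x$ is the preimage of $\gamma^2$ under the affine map. Since $1<|x|\le1+1/(2L^2)\le\cosh(1/L)$,

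$$\sum_l|\lambda_l|\le\cosh1<2.\tag{11}$$

For $v\ge v_{\min}$, the likelihood ratio $\pi_v(a)/\pi_v^0(a)=\prod_t(1+\gamma a(t)/v)$ is at most $e^X$, where $X=\sum_t\gamma a(t)/v$. Under $\pi_v$, the mean of $X$ is $s=\gamma^2D/v\le1/(32L)$. Hoeffding's inequality gives

$$\pi_v(X>1/2)\le\exp\big(-(1/2-s)^2/(2s)\big)\le e^{-L}.$$

Let $\tilde\pi_v$ be $\pi_v$ conditioned on $X\le1/2$. Then

$$\tilde\pi_v\le2\pi_v^0,\qquad\|\tilde\pi_v-\pi_v\|_1\le2e^{-L}.\tag{12}$$

Define

$$\nu_0=\frac{\sum_l|\lambda_l|\pi^0_{v_l}}{\sum_l|\lambda_l|},\qquad\nu=\frac14\pi_{\gamma^2}+\Big(\nu_0-\frac14\sum_l\lambda_l\tilde\pi_{v_l}\Big).$$

By (11) and (12), the measure in parentheses is nonnegative. Its mass is $3/4$, so $\nu$ is a probability distribution.

Draw $a_1,\dots,a_{8k}$ independently from $\nu$, and set any remaining profiles to zero. At least $k$ profiles are good with probability at least $1-e^{-k/4}\ge0.99$.

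**The types in the sample.** For $t\ge1$, let $r_t$ count the occurrences of type $t$ among the $u$ training instances and the test example. Then $\mathbf E\sum_tr_t=U$, and

$$\mathbf E\sum_tr_t^2\le U+U^2/D\le21U^2/D.$$

The test type occurs among the labeled examples with probability at most $pm/D\le1/20$. So, with probability at least $0.93$, it does not occur there and

$$\sum_tr_t\le100U,\qquad\sum_tr_t^2\le2100U^2/D.\tag{13}$$

Fix any sequence of types with these properties.

**The learner cannot tell $\nu$ from $\nu_0$.** For a distribution $\pi$ on profiles, let $\mathcal K\pi$ be the joint law of one classifier's values $z_i$ on the examples of nonzero type, including the test example, when its profile is drawn from $\pi$. The map $\mathcal K$ is linear and does not increase $\ell_1$ distances.

The law $P_v=\mathcal K\pi_v$ is a product over types. For a type occurring $r$ times, its factor is the function on $\{-1,1\}^r$ given by

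$$(s_1,\dots,s_r)\mapsto2^{-r}\sum_{J\subseteq\{1,\dots,r\}}M_{|J|}\prod_{j\in J}s_j,\qquad M_{2j}=v^j,\quad M_{2j+1}=\gamma v^j.$$

Thus $P_v$ is a vector-valued polynomial in $v$, and it makes sense for complex $v$. By Cauchy–Schwarz and Parseval's identity, the squared $\ell_1$ norm of the displayed factor is at most

$$\sum_j\binom r{2j}|v|^{2j}+\gamma^2\sum_j\binom r{2j+1}|v|^{2j}\le(1+r\gamma^2)\cosh(r|v|)\le e^{r\gamma^2+r^2|v|^2/2}.$$

Multiplying over types and using (9) and (13), we get

$$\|P_v\|_1^2\le e^{1+2100/1250}<16\qquad\text{whenever }|v|\le\omega.$$

By Cauchy's estimate, the coefficient of $v^j$ in $P_v$ has $\ell_1$ norm at most $4\omega^{-j}$. For $|v|\le\omega/2$, the terms of degree more than $L$ therefore have total norm at most $4\cdot2^{-L}$. Applying (10) to the terms of degree at most $L$, and (11) to the rest, gives

$$\Big\|P_{\gamma^2}-\sum_l\lambda_lP_{v_l}\Big\|_1\le12\cdot2^{-L}.$$

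Together with (12), this yields

$$\|\mathcal K\nu-\mathcal K\nu_0\|_1\le\tfrac14\big(12\cdot2^{-L}+4e^{-L}\big)\le4\cdot2^{-L}.$$

Given the types and labels, different classifiers are independent. Replacing $\nu$ by $\nu_0$ thus changes the joint law of the training data and the labeled test example by at most $16k2^{-L}\le0.01$ in total variation.

Now $\nu_0$ is invariant under changing the sign of any entry. Under $\nu_0$, the vectors $(y_ta_i(t))_{t\le D}$ are therefore independent of $(y_1,\dots,y_D)$, and so are all the instances. The label of the test type has not been revealed, so any prediction of it is wrong with probability $1/2$.

Under $\nu$, the overall probability of a test error is thus at least $0.93\cdot0.49>0.45$. Lemma 7 gives a contradiction, proving (3). □

### 5.2 Proof of (4)

Let $u=m$. We now use a single nonzero type. Each example of this type gets a fresh uniform label and, independently of that label, independent $z_i$ with means $a_i$. The $a_i$ are drawn independently. Each equals $\gamma$ with probability $\alpha=2k/n\le1/4$, equals $-\gamma$ with probability $\alpha$, and is $0$ otherwise. Again, $\mathbb P$ is $(k,\gamma)$-independent with probability at least $1-e^{-k/4}\ge0.99$.

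Suppose that $r$ training examples have nonzero type. The posterior distribution of the $a_i$ is a product, with means

$$\mu_i=\frac{\gamma\alpha(\ell_+-\ell_-)}{1-2\alpha+\alpha\ell_++\alpha\ell_-},\tag{14}$$

where $\ell_\pm$ is the product of $1\pm\gamma z_i$ over these $r$ examples. The denominator is at least $1/2$, and it is the density of these $r$ signs with respect to the uniform distribution. Writing $\mathbf E_0$ for expectation over uniform signs, we get

$$\mathbf E\mu_i^2\le2\gamma^2\alpha^2\,\mathbf E_0(\ell_+-\ell_-)^2=4\gamma^2\alpha^2\big((1+\gamma^2)^r-(1-\gamma^2)^r\big)\le8\gamma^2\alpha^2(e^{r\gamma^2}-1).$$

Let $\chi=n/(k^2\gamma^2)$ and $c_1=1/80000$. If $r\gamma^2\le c_1\ln(1+\chi)$, then $e^{r\gamma^2}-1\le c_1\chi$, and so $\mathbf E\sum_i\mu_i^2\le32c_1=1/2500$.

Given the training data and the test label $y$, the values $h_i(x)$ on the test example are independent with means $y\mu_i$. The laws for $y=1$ and $y=-1$ have Hellinger affinity $\prod_i(1-\mu_i^2)^{1/2}$. Their total variation distance is therefore at most

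$$\Big(1-\prod_i(1-\mu_i^2)\Big)^{1/2}\le\Big(\sum_i\mu_i^2\Big)^{1/2}.\tag{15}$$

For such $r$, the probability of a test error is thus at least $0.49$.

With probability at least $0.95$, we have $r\le20pm$. On this event the condition on $r$ holds if $20pm\gamma^2\le c_1\ln(1+\chi)$, and also if $20pm<1$, since then $r=0$. As $0.95\cdot0.49>0.45$, Lemma 7 rules out both possibilities. Hence

$$\epsilon m\ge c\gamma^{-2}\ln(1+\chi)\qquad\text{and}\qquad\epsilon m\ge1/80.$$

The second inequality and (3) give $\epsilon m\ge c\gamma^{-4/3}/\ln^2k$, completing the proof. □

## 6 Margins, unlabeled data and Occam's Razor

We first check that the margin cannot account for (1). The construction is a simple version of those in [12, 18].

**Theorem 4.** *Let $\gamma\le1/10$, $\epsilon\le1/8$, $k\ge C\gamma^{-2}\ln(1/\gamma)$ and $n\ge8k$, and let $H$ be as in Section 5. Consider the distributions for which some $k$ base classifiers each have edge at least $\gamma$, and the average of their $z_i$ is at least $\gamma$ with probability $1$. An algorithm that attains error $\epsilon$ with probability $4/5$ on all of them needs $\Omega(\gamma^{-2}/\epsilon)$ labeled examples, however many unlabeled instances it has.*

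*Proof.* Let $D$ be the largest odd integer not exceeding $1/(8\gamma^2)$. Choose $s^1,\dots,s^D\in\{-1,1\}^n$ and $y_1,\dots,y_D$ independently and uniformly. Give probability $p/D$ to each example $((t,s^t),y_t)$, where $p=4\epsilon$. Put the remaining probability on a fixed example of type $0$ on which every base classifier is correct.

Let $S$ consist of the first $k$ indices with $\sum_ty_ts_i^t>0$. These exist except with probability $e^{-k}$, and each has edge at least $1-p\ge\gamma$. Given $S$, for each $t$ the variables $y_ts_i^t$, $i\in S$, are independent. Their common mean is $1/D$ times the expected absolute value of a sum of $D$ random signs. By Khintchine's inequality, this is at least $1/\sqrt{2D}\ge2\gamma$. By Hoeffding's inequality, the margin condition fails with probability at most $De^{-\gamma^2k/2}$. For large $C$, the two failure probabilities total less than $0.01$.

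If $pm\le D/10$, then with probability at least $0.9$ no labeled example has the test type. The test label is then independent of everything the learner sees, and Lemma 7 applies. □

For a diverse pool, on the other hand, unlabeled data can replace almost all of the labels.

**Theorem 5.** *Suppose that $n=O(k)$, that $k\ge C\gamma^{-4}$, and that $k$ base classifiers make independent errors and have edges in $[\gamma,2\gamma]$. For any $\gamma^{-4/3}\le u\le\gamma^{-2}$, error $1/4$ can be attained with probability $4/5$, in polynomial time, from $O(u)$ instances of which $O(1/(\gamma^4u^2))$ are labeled.*

*Proof.* Lemma 5, with $q=2$ and $\Lambda=16$, gives $\rho=O(\gamma^2)$ and $\Gamma=\Omega(\gamma)$. We can therefore apply Lemma 4 with $\tau=\Theta(1/u)$ and $T=O(1/(u\gamma^2))$. Do so twice, and choose among the $2T$ candidates using $O(\log(2T))$ further labeled examples. □

By (3), whose proof uses good classifiers of edge exactly $\gamma$, this trade-off is optimal up to logarithmic factors when $n\ge8k$. At $u=\gamma^{-2}$, the number of labels does not depend on $\gamma$.

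Finally, a vote over $O(\gamma^{-2}\log(1/\epsilon))$ good classifiers already has error at most $\epsilon$. A learner that insists on so simple a classifier loses the gain in (1). This is in the spirit of the lower bound of [14] for learners that avoid irrelevant variables.

**Theorem 6.** *In the setting of Theorem 3 with $u=m$, suppose that the output is always a function of at most $J$ base classifiers. Then $m\ge c/(\epsilon J\gamma^4\ln n)$.*

*Proof.* Use the construction of Section 5.2. Let $V_i$ be the sum of $z_i$ over the $r$ training examples of nonzero type. By (14),

$$|\mu_i|\le\gamma\,\frac{|\ell_+-\ell_-|}{\ell_++\ell_-}=\gamma\tanh\big(|V_i|\operatorname{artanh}\gamma\big)\le\min\{\gamma,\,2\gamma^2|V_i|\}.$$

With probability at least $0.94$, we have $r\le20pm$ and $|V_i|\le\gamma r+\sqrt{2r\ln(200n)}$ for all $i$. Use the first bound in the minimum if $r\gamma^2>1$, and the second otherwise. In both cases $\mu_i^2=O(\gamma^4r\ln n)$ for all $i$.

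Now apply (15) to the $J$ coordinates used by the output. If $\epsilon mJ\gamma^4\ln n$ is below a small constant, a test error has probability at least $0.94\cdot0.49>0.45$, and Lemma 7 applies. □

Thus any booster that selects one member of $H$ per round, and runs for the usual $\tilde O(\gamma^{-2})$ rounds, needs $\tilde\Omega(\gamma^{-2}/\epsilon)$ examples even on diverse pools. A learner that uses $\tilde O(\gamma^{-4/3}/\epsilon)$ examples must combine $\tilde\Omega(\gamma^{-8/3})$ base classifiers.

## 7 Conclusion

We have shown that diversity lowers the sample complexity of boosting below anything that follows from the margin alone, even when most of the pool is adversarial. For pools of polynomial size in which a constant fraction of the classifiers are good, the best possible exponent of $1/\gamma$ falls from $2$ to exactly $4/3$ as the pool grows.

Our bounds do not match in every regime. When $n/k$ is a power of $1/\gamma$, we know that the exponent tends to $4/3$ as $k$ becomes a larger power, but we do not know its value for each pair of powers. The factor $\ln^2k$ in (4) also leaves room for a smaller exponent when the pool is exponentially large.

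We have not optimized the constants, including the one in the error floor $e^{-c\gamma^2k}$, and we have not run experiments. It would be interesting to know whether pruning by aggregate correlation, followed by a dense vote, helps on data with many weak features and few labels.

## References

1. N. Alon, A. Gonen, E. Hazan, and S. Moran. Boosting simple learners. *STOC*, 2021.
2. L. Breiman. Random forests. *Machine Learning*, 45:5–32, 2001.
3. C. Canonne, S. B. Hopkins, J. Li, A. Liu, and S. Narayanan. The full landscape of robust mean testing: Sharp separations between oblivious and adaptive contamination. *FOCS*, 2023.
4. Y. Cao, Q. Gu, and M. Belkin. Risk bounds for over-parameterized maximum margin classification on sub-Gaussian mixtures. *NeurIPS*, 2021.
5. A. da Cunha, K. G. Larsen, and L.-Y. Zou. Boosting and the expressive power of simple weak learners via the $\gamma$-VC dimension. arXiv:2610.10383, 2026.
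6. S. Dasgupta and P. M. Long. Boosting with diverse base classifiers. *COLT*, pages 273–287, 2003.
7. I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, and A. Stewart. Robust estimators in high dimensions without the computational intractability. *FOCS*, 2016.
8. D. Donoho and J. Jin. Higher criticism thresholding: Optimal feature selection when useful features are rare and weak. *Proc. Natl. Acad. Sci. USA*, 105(39), 2008.
9. Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 121(2):256–285, 1995.
10. Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55(1):119–139, 1997.
11. J. Friedman, T. Hastie, and R. Tibshirani. Additive logistic regression: A statistical view of boosting. *The Annals of Statistics*, 28(2):337–407, 2000.
12. A. Grønlund, L. Kamma, K. G. Larsen, A. Mathiasen, and J. Nelson. Margin-based generalization lower bounds for boosted classifiers. *NeurIPS*, 2019.
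13. A. J. Grove, N. Littlestone, and D. Schuurmans. General convergence results for linear discriminant updates. *Machine Learning*, 43:173–210, 2001.
14. D. P. Helmbold and P. M. Long. On the necessity of irrelevant variables. *Journal of Machine Learning Research*, 13, 2012.
15. M. M. Høgsgaard. Tight generalization bound for AdaBoost. arXiv:2607.26838, 2026.
16. S. Janson. Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms*, 24(3):234–248, 2004.
17. W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.
18. K. G. Larsen and M. Ritzert. Optimal weak to strong learning. *NeurIPS*, 2022.
19. R. E. Schapire. The strength of weak learnability. *Machine Learning*, 5:197–227, 1990.
20. R. E. Schapire, Y. Freund, P. Bartlett, and W. S. Lee. Boosting the margin: A new explanation for the effectiveness of voting methods. *The Annals of Statistics*, 26(5):1651–1686, 1998.
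21. J. Steinhardt, G. Valiant, and M. Charikar. Avoiding imposters and delinquents: Adversarial crowdsourcing and peer prediction. *NIPS*, 2016.
22. Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *The Annals of Statistics*, 47(2):857–883, 2019.
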